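# How Far Can Bounded Noise Be Relaxed? Sharp Thresholds for Learning Linear Separators

Claude

*Autonomous unpublished manuscript*

## Abstract

Awasthi, Balcan, Haghtalab and Urner showed that linear separators with bounded (Massart) noise can be learned to excess error $\epsilon$ in polynomial time, from polylogarithmically many labels in $1/\epsilon$. We determine what remains of these guarantees when the noise bound $\eta$ holds only on average over each band around the target. The marginal is Gaussian or uniform on a high-dimensional ball.

The label guarantee has a sharp threshold $\eta_c=0.1211\ldots$. Below it, a polynomial time algorithm finds a good halfspace from polylogarithmically many labels. Above it, $\Omega(1/\epsilon^2)$ labels are necessary. Polynomial time learning remains possible for every fixed $\eta<1/2$, and the optimal exponent of the dimension for statistical query algorithms is $\Theta((1-2\eta)^{-8/3})$. Both answers change if the output need not be a halfspace: the threshold becomes $1/4$ and the exponent becomes $\tilde\Theta((1-2\eta)^{-2})$.

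## 1 Introduction

**Overview.** Whether a halfspace can be learned to arbitrarily small excess error depends on the noise. Awasthi, Balcan, Haghtalab and Urner [ABHU15] found a tractable case beyond random noise. Their examples are uniform in the unit ball, and each label is flipped with probability at most $\eta<1.8\times10^{-6}$. The constant has since been raised to any $\eta<1/2$. We ask how far the hypothesis itself can be weakened.

**Motivation.** The analysis in [ABHU15] uses the pointwise bound through one consequence: the noise rate stays small in bands that shrink towards the target $w^*$. We keep only the bands centered at the target, and assume that

$$\Pr\big[y\ne \mathrm{sign}(w^*\cdot x)\ \big|\ |w^*\cdot x|\le b\big]\le\eta\qquad\text{for all } b>0. \tag{1}$$

We call this *$\eta$-band noise*. It says that the target errs on at most an $\eta$ fraction of its least confident predictions, wherever the cutoff is placed. Massart noise implies (1). Unlike Massart noise, (1) concerns only the pair $(w^*\cdot x,y)$. It allows whole regions to be labeled against the target, so the Bayes classifier need not be linear.

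**Our Results.** Let $\beta=1-2\eta$, and let $\varphi,\Phi$ be the standard normal density and distribution function. Let $T$ be the real root of $T^3=T^2+T+1$, and put

$$L=\sqrt{2\ln T},\qquad \eta_c=\Phi(2L)-\Phi(L)=0.1211\ldots$$

We prove the following under $\eta$-band noise.

| Output | $\mathrm{polylog}(1/\epsilon)$ labels, in polynomial time | $\Omega(1/\epsilon^2)$ labels needed | Optimal exponent of $d$ |
|---|---|---|---|
| a halfspace | $\eta<\eta_c$ | $\eta>\eta_c$ | $\Theta(\beta^{-8/3})$ |
| any classifier | $\eta<1/4$ | $\eta\ge1/4$ | $\Omega(\beta^{-2})$ and $O(\beta^{-2}\log\frac2\beta)$ |

The label lower bounds are unconditional. The lower bounds on the exponent are for statistical query (SQ) algorithms. All of them hold when the target is a best halfspace, although our algorithms do not need that assumption.

Thus the two guarantees of [ABHU15] fail at different noise levels. Requiring the output to be a halfspace also has a provable cost. For $\eta_c<\eta<1/4$ it increases the label complexity exponentially, and as $\eta\to1/2$ it increases the exponent of the dimension by an unbounded factor.

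**Related Work.** Under pointwise Massart noise, [ABHZ16] handled every fixed $\eta<1/2$, and [YZ17, DKTZ20, ZSA20] obtained time $\mathrm{poly}(d,1/\beta,1/\epsilon)$. Theorems 3 and 4 show that neither the label bounds nor the running times known for that model extend to (1).

The earlier guarantees we know of that apply to (1) are agnostic ones. They give a multiplicative approximation [ABL14, Dan15], or take time $d^{\mathrm{poly}(1/\epsilon)}$ [KKMS08, DKKTZ21]. In the agnostic model, the proper learner of [TV26] nearly matches the $d^{\Omega(1/\epsilon^2)}$ SQ bound for improper learners [DKPZ21]. So the gap in our table occurs at neither the Massart nor the agnostic extreme. An exponent $\tilde\Omega(\beta^{-2})$ is known for the different problem of testable learning with Massart noise [DIKL26].

Several of our tools are borrowed. Localization comes from [BBZ07, ABL14], and was combined with polynomial regression in [Dan15, ABHZ16]. Lemma 1 is a localized form of the dimension reduction of [DKKTZ21], using Fourier mollification as in [DKN10]. Section 4 ends with a standard two-point argument, as in [Kää06]. Section 5 uses the hidden direction method [DKS17, DKZ20], applied conditionally on one coordinate as in [DKKTZ22]. The new ingredients are the extrapolation argument in Lemma 3, the exact thresholds, and the extremal examples.

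## 2 Preliminaries

Examples $(x,y)\in\mathbb R^d\times\{\pm1\}$ have $x\sim N(0,I_d)$, with $d\ge2$. Appendix A transfers the algorithms to the uniform distribution on the ball without loss. It transfers the lower bounds with $\eta$ increased by $O(d^{-1/2})$.

A classifier is a function $h:\mathbb R^d\to[-1,1]$, read as the mean of a random $\pm1$ prediction. Its correlation is $\mathrm{cor}(h)=\mathbb E[yh(x)]=1-2\,\mathrm{err}(h)$. We identify a vector $w\neq0$ with the halfspace $h_w(x)=\mathrm{sign}(w\cdot x)$. Two halfspaces disagree with probability $\angle(w,w')/\pi$. We write

$$S_{w,b}=\{x:|w\cdot x|\le b\|w\|\},\qquad \mathrm{err}(w\mid b)=\Pr[y\ne h_w(x)\mid x\in S_{w,b}].$$

The learner knows $\eta$, and some unknown unit vector $w^*$ satisfies (1). The *excess error* of $h$ is $\mathrm{err}(h)-\mathrm{err}(w^*)$. A learner is *proper* if it outputs a halfspace $h_w$. An SQ learner may ask for the mean of any $[-1,1]$-valued function of $(x,y)$, and receives it up to an additive tolerance.

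A nonincreasing function $\psi:[0,\infty)\to[0,1]$ is a mixture of indicators of initial intervals. Hence (1) gives

$$\mathbb E\big[y\,h_{w^*}(x)\,\psi(|w^*\cdot x|)\big]\ge\beta\,\mathbb E\,\psi(|w^*\cdot x|). \tag{2}$$

The threshold arises from the function

$$\Psi(\lambda)=\frac1{2\lambda}\int_0^\lambda\!\!\int_0^\lambda\varphi(s+t)\,ds\,dt=\Phi(2\lambda)-\Phi(\lambda)+\frac{\varphi(0)-2\varphi(\lambda)+\varphi(2\lambda)}{2\lambda}.$$

Its derivative is $-(\varphi(0)-2\varphi(\lambda)+\varphi(2\lambda))/(2\lambda^2)$. This is positive for $\lambda<L$ and negative for $\lambda>L$, so $\max\Psi=\eta_c$.

The letters $c,C$ denote positive absolute constants that may change from line to line. We take $\epsilon,\delta\in(0,1/2)$. For standard facts about Hermite expansions, see [O'D14].

## 3 Computationally Efficient Algorithms for Band Noise

**Theorem 1.** *Let $\eta<1/2$. Under $\eta$-band noise, with probability $1-\delta$, Algorithm 1 returns a halfspace of excess error at most $\epsilon$ in time*

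$$d^{O(\beta^{-8/3})}\,(1/\epsilon)^{\mathrm{poly}(1/\beta)}\log(1/\delta).$$

*Its improper version has the same guarantee with first factor $d^{O(\beta^{-2}\log(2/\beta))}$. Both versions can be run with statistical queries whose number and inverse tolerance obey the same bounds.*

**Theorem 2.** *Fix $\eta<1/4$. Under $\eta$-band noise, with probability $1-\delta$, Algorithm 2 returns a classifier of excess error at most $\epsilon$. It takes time $\mathrm{poly}(d,1/\epsilon,\log(1/\delta))$ and uses*

$$\mathrm{poly}(d)\cdot\log\frac1\epsilon\cdot\log\frac{\log(2/\epsilon)}\delta$$

*labels, where the polynomials depend on $\eta$. If $\eta<\eta_c$, the output is a halfspace within angle $\epsilon$ of $w^*$.*

Both algorithms work with shrinking neighborhoods. A *cell* is a pair $(w,\theta)$ with $\|w\|=1$ and $0<\theta\le1/2$, or the *root* $(0,1)$. A cell *contains* $w^*$ if $w^*$ is a positive multiple of $w+\theta u^*$, where $u^*\perp w$ and $\|u^*\|\le1$. At the root we take $u^*=w^*$. The *child* of a cell at a vector $v$ is $(v/\|v\|,\theta/2)$. It contains $w^*$ whenever $\angle(v,w^*)\le\theta/4$.

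Given a cell and a large parameter $K$, Lemma 1 below computes a subspace $V\perp w$ of dimension $\mathrm{poly}(K)$. Fix a unit vector $a\in\mathbb R^d$ orthogonal to $w$ and $V$. Let $\Gamma$ be a $(1/K)$-net, of size $2^{\mathrm{poly}(K)}$, in the set

$$\{(u,\rho)\in V\times[0,1]:\ \|u\|^2+\rho^2\le1\}.$$

At the root we also require $\|u\|^2+\rho^2\ge1/2$. If no vector $a$ exists, we require $\rho=0$. The *list* of the cell is

$$\Lambda=\{w+\theta(u+\rho a):(u,\rho)\in\Gamma\}.$$

For the improper version, let $F_q(s)=2\Phi(s/\sqrt q)-1$, with $F_0=\mathrm{sign}$, and let $A_u=(w+\theta u)\cdot x/\theta$. Given $\sigma\in(0,1]$, the list $\Lambda^+$ consists of the classifiers

$$G_{u,\rho}(x)=\mathrm{clip}_{[-1,1]}\big(2F_{\rho^2}(A_u)-F_{\rho^2+\sigma^2}(A_u)\big),\qquad (u,\rho)\in\Gamma.$$

> **Algorithm 1: Any noise rate below $1/2$**
>
> 1. Set $K=C\beta^{-4/3}$. In the improper version, set $\sigma=c/\sqrt{\log(2/\beta)}$ and $K=C/(\beta\sigma)$.
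> 2. Start at the root. In every cell with $\theta>\epsilon$, compute $\Lambda$ and create the child at each $v\in\Lambda$. In the improper version, also compute $\Lambda^+$.
> 3. Estimate the error of every listed classifier to within $\epsilon/4$, and return the best.

> **Algorithm 2: Few labels below $1/4$**
>
> **Parameters:** If $\eta<\eta_c$, let $\lambda=L$ and $\bar\eta=\eta_c$. Otherwise choose $\lambda>0$ with $\bar\eta:=1/4-\lambda/2>\eta$. Let $\Delta=(\bar\eta-\eta)/4$. Choose $\zeta$ small and then $K$ large, both depending only on $\eta$.
>
> Start at the root. While $\theta>\epsilon$:
>
> 1. Compute $\Lambda$. Let $B$ contain the width $b(v,v')=\lambda\sin\angle(v,v')$ for all $v,v'\in\Lambda$ at angle in $[\theta/16,\pi/2]$. At the root, also put $\infty$ in $B$.
> 2. Estimate $\mathrm{err}(v\mid b)$ to within $\Delta$ for all $v\in\Lambda$ and $b\in B$. Call $v$ a *survivor* if all its estimates are at most $\eta+2\Delta$.
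> 3. If every two survivors are within angle $\theta/8$, move to the child at any survivor.
> 4. Otherwise, for survivors $v,v'$ at angle at least $\theta/16$, let $h_{v,v'}$ equal $h_{v'}$ on $S_{v',b(v,v')}$ and $h_v$ elsewhere. Estimate the errors of these classifiers to within $\zeta\theta$, up to a common additive constant. Return the best.
>
> **Output:** The center $w$ of the last cell, if Step 4 was never reached.

**Overview of our analysis.** By (2), perturbing $w^*$ by $\sigma$ in an irrelevant direction costs about $\beta\sigma$ in correlation, in the units of the cell. Outside $V$, all directions look irrelevant up to an error of $1/K$.

Suppose that $w^*$ has a large component outside $V$. Lengthening that component then hurts, and the correlation is close to a smooth function of its length. So shortening it must help. The gain is about $\beta\sigma-\sigma^4-1/K$, which is positive for $\sigma\approx\beta^{1/3}$ and $K\approx\beta^{-4/3}$. Each cell therefore either locates the target more precisely or beats it. Accuracy $1/K$ costs $d^{O(K^2)}$, which gives the exponent $8/3$.

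### Proof of Theorem 1 and related lemmas

Append to $x$ a standard normal coordinate $x_0$, independent of $(x,y)$, with basis vector $e_0$. Call $u\in\mathbb R^{d+1}$ *admissible* for a cell if $u\perp w$ and $\|u\|\le2$. At the root we also require $\|u\|\ge1/2$. For admissible $u,u'$,

$$\angle(w+\theta u,\ w+\theta u')\le C\theta\|u-u'\|. \tag{3}$$

We write $u_V$ for the projection of $u$ on $V$. The first lemma makes no assumption on the labels. It is proved in Appendix B.

**Lemma 1.** *Given a cell and $K\ge2$, one can compute a subspace $V\subseteq w^\perp\cap\mathbb R^d$ of dimension $\mathrm{poly}(K)$ for which the following holds with probability $1-\delta$. For all admissible $u,u'$ with $u_V=u'_V$ and $\|u\|=\|u'\|$,*

$$|\mathrm{cor}(w+\theta u)-\mathrm{cor}(w+\theta u')|\le C\theta/K.$$

*This takes $d^{O(K^2)}\log(1/\delta)$ labels and time $d^{O(K^2)}\log(1/\delta)/\theta$. Alternatively, it takes $d^{O(K^2)}$ statistical queries of tolerance $\theta d^{-O(K^2)}$.*

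For the next two lemmas, suppose that the cell contains $w^*$ and that the conclusion of Lemma 1 holds. Put

$$r=\|u^*-u^*_V\|^2,\qquad A=A_{u^*_V},\qquad J(q)=\mathbb E[yF_q(A)]=\mathrm{cor}\big(w+\theta(u^*_V+\sqrt q\,e_0)\big).$$

Away from the root, $A$ has density at most $\theta$, and at the root $\theta=1$. In both cases $\mathbb E e^{-A^2/8}\le C\theta$. For $j=1,2$ we have $|\partial_q^jF_q(s)|\le Cq^{-j}e^{-s^2/(4q)}$. Therefore

$$|J^{(j)}(q)|\le C\theta q^{-j}\qquad(0<q\le2,\ j=1,2). \tag{4}$$

**Lemma 2.** *For every $\sigma\in(0,1]$, we have $J(r)-J(r+\sigma^2)\ge\theta(\beta\sigma/3-C/K)$.*

*Proof.* Let $v^*=w+\theta u^*$, so that $1\le\|v^*\|\le\sqrt2$. The average over $x_0$ of $h_{v^*}-h_{v^*+\theta\sigma e_0}$ is $h_{w^*}(x)\psi(|w^*\cdot x|)$, where $\psi(s)=2\Phi(-s\|v^*\|/(\theta\sigma))$. The mean of $\psi(|w^*\cdot x|)$ is twice the probability that these two halfspaces disagree. By (2),

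$$\mathrm{cor}(v^*)-\mathrm{cor}(v^*+\theta\sigma e_0)\ge\frac{2\beta}\pi\arctan\frac{\theta\sigma}{\|v^*\|}\ge\frac{\beta\theta\sigma}3.$$

By Lemma 1, the two correlations are within $C\theta/K$ of $J(r)$ and $J(r+\sigma^2)$. ∎

**Lemma 3.** *For suitable absolute constants, the following hold.*

*(a) If $0<\zeta\le1/4$ and $K\ge C/(\beta\zeta)^2$, then $\Lambda$ has a vector within angle $\zeta\theta$ of $w^*$.*

*(b) If $K\ge C\beta^{-4/3}$, then $\Lambda$ has a vector within angle $\theta/4$ of $w^*$, or a vector of smaller error than $w^*$.*

*(c) If $\sigma=c/\sqrt{\log(2/\beta)}$ and $K\ge C/(\beta\sigma)$, then $\Lambda$ has a vector within angle $\theta/4$ of $w^*$, or $\Lambda^+$ has a classifier of smaller error than $w^*$.*

*Proof.* Rounding $(u^*_V,\sqrt r)$ to $\Gamma$ gives $v\in\Lambda$ within distance $\theta(2\sqrt r+1/K)$ of $w+\theta u^*$. If this distance is less than $1$, then

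$$\angle(v,w^*)\le2\theta(2\sqrt r+1/K). \tag{5}$$

(a) Suppose $\sqrt r\ge\zeta/8$. Lemma 2 and (4) give $\beta\sigma/3\le C\sigma^2/\zeta^2+C/K$. For $\sigma=c\beta\zeta^2$, this contradicts the lower bound on $K$. So $\sqrt r<\zeta/8$, and (5) gives the claim.

In (b) and (c), if $\sqrt r\le1/32$ then (5) gives the first alternative. Assume from now on that $r\ge2^{-10}$.

(b) Let $\sigma=c\beta^{1/3}$, with $c$ small enough that $\sigma^2\le r/2$. By (4) with $j=2$, and then Lemma 2,

$$J(r-\sigma^2)-J(r)\ \ge\ J(r)-J(r+\sigma^2)-C\theta\sigma^4\ \ge\ \theta(\beta\sigma/3-C\sigma^4-C/K).$$

Round $(u^*_V,\sqrt{r-\sigma^2})$ to $\Gamma$. By Lemma 1 and (3), the resulting $v\in\Lambda$ has $\mathrm{cor}(v)\ge J(r-\sigma^2)-C\theta/K$. Lemma 1 also gives $\mathrm{cor}(w^*)\le J(r)+C\theta/K$. For small $c$ it follows that

$$\mathrm{cor}(v)-\mathrm{cor}(w^*)\ge\theta(\beta\sigma/6-C/K)>0.$$

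(c) Before clipping, $G_{u^*_V,\sqrt r}$ has correlation $2J(r)-J(r+\sigma^2)$. We bound the cost of clipping. The function $2F_r-F_{r+\sigma^2}$ is odd, and for $s\ge0$,

$$0\le2F_r(s)-F_{r+\sigma^2}(s)=1-4\Phi(-s/\sqrt r)+2\Phi(-s/\sqrt{r+\sigma^2}).$$

Since $\varphi(t)/\Phi(-t)\le t+1$ for $t\ge0$,

$$\ln\frac{\Phi(-s/\sqrt{r+\sigma^2})}{\Phi(-s/\sqrt r)}\le C\sigma^2s(s+1).$$

This is at most $\ln2$ for $s\le c_1/\sigma$, where $c_1$ is absolute. So no clipping occurs for $|s|\le c_1/\sigma$. Elsewhere, clipping changes the value by at most $2\Phi(-|s|/\sqrt2)\le e^{-s^2/4}$. Its total cost is at most $C\theta e^{-c_1^2/(8\sigma^2)}$. If the constant in $\sigma$ is small enough, this is at most $\theta\beta\sigma/6$.

Clipping is $1$-Lipschitz, and $F_q(A_u)$ is the average over $x_0$ of the halfspace $w+\theta(u+\sqrt q\,e_0)$. By (3), rounding to $\Gamma$ therefore costs at most $C\theta/K$. Lemma 2 now gives $G\in\Lambda^+$ with $\mathrm{cor}(G)-\mathrm{cor}(w^*)\ge\theta(\beta\sigma/6-C/K)>0$. ∎

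*Proof of Theorem 1.* The tree of cells has depth $\lceil\log_2(1/\epsilon)\rceil$ and branching $2^{\mathrm{poly}(1/\beta)}$. So it has $(1/\epsilon)^{\mathrm{poly}(1/\beta)}$ cells and listed classifiers. Lemma 1, Hoeffding's inequality and a union bound give the stated costs.

The root contains $w^*$. By Lemma 3(b) or (c), every processed cell containing $w^*$ has a child containing $w^*$, or lists a classifier that beats $w^*$. If the second case never occurs, some cell with $\theta\le\epsilon$ contains $w^*$. Its center is a listed halfspace of excess error at most $\epsilon/\pi$. Step 3 loses at most $\epsilon/2$ more. ∎

### Proof of Theorem 2

Both thresholds come from the next lemma, which is proved in Appendix A.

**Lemma 4.** *Let $v,v'$ be unit vectors at angle $\alpha\in(0,\pi/2]$, and let $W$ be the region where they disagree. For $\lambda>0$, put $b=\lambda\sin\alpha$, $S=S_{v,b}$, $S'=S_{v',b}$ and $P=\Pr[S]$. Then*

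$$\text{(a)}\quad 2\Psi(\lambda)\le\frac{\Pr[W\cap S\cap S']}P\le\frac{2\eta_c\,e^{b^2/2}}{\cos(\alpha/2)},\qquad\qquad\text{(b)}\quad\frac{\Pr[W\cap S']}P\ge\frac12-\lambda.$$

*Proof of Theorem 2.* Implied constants here depend on $\eta$. Suppose that the current cell contains $w^*$ and that all estimates are accurate.

By Lemma 3(a), some $\tilde v\in\Lambda$ is within angle $\zeta\theta$ of $w^*$. Every band of width $b\in B$ has mass $\Omega(\theta)$. Rotating a band by an angle $\alpha$ changes it on a set of mass at most $2\alpha/\pi$, because its boundary meets each circle of the rotation in at most four points. Hence $\mathrm{err}(\tilde v\mid b)\le\eta+O(\zeta)\le\eta+\Delta$, and $\tilde v$ survives.

Every survivor $v$ has $\mathrm{err}(v\mid b)\le\bar\eta-\Delta$ for all $b\in B$. Any two survivors are within angle $\pi/2$. At the root this is because both have error below $1/4$. Elsewhere their angle is at most $2\theta\le1$.

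If Step 3 applies, the chosen survivor is within angle $\theta/8+\zeta\theta\le\theta/4$ of $w^*$, so the new cell contains $w^*$. Otherwise, some survivor $v'$ is at angle at least $\theta/16$ from $\tilde v$. Apply Lemma 4 to $\tilde v$ and $v'$.

*Case $\eta<\eta_c$.* At each point of $W$, one of the two halfspaces errs. Lemma 4(a) gives $\mathrm{err}(\tilde v\mid b)+\mathrm{err}(v'\mid b)\ge2\eta_c=2\bar\eta$, a contradiction. So Step 4 is never reached.

*Case $\eta_c\le\eta<1/4$.* By Lemma 4(b),

$$\mathrm{err}(h_{\tilde v,v'})-\mathrm{err}(\tilde v)=2\Pr[y\ne h_{v'}(x),\ x\in W\cap S']-\Pr[W\cap S']\le-2\Delta P.$$

The output of Step 4 thus has excess error at most $3\zeta\theta-2\Delta P$. Since $P=\Omega(\theta)$, this is negative for small $\zeta$.

If the loop ends without reaching Step 4, the final center is within angle $\epsilon$ of $w^*$.

**Sample complexity analysis.** At the root, all estimates come from ordinary labeled samples. In any other cell, it suffices to estimate the masses of mistakes in bands, and the differences $\mathrm{err}(h_{v,v'})-\mathrm{err}(w)$, to within a small constant times $\theta$.

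Each of these is the mean of a bounded function that vanishes unless $|w\cdot x|\le\theta(3\lambda+|u\cdot x|+|u'\cdot x|)$, for some $u,u'\perp w$ of norm at most $1$. The region $|w\cdot x|>M\theta$ therefore contributes at most

$$C\theta\int_M^\infty e^{-(t-3\lambda)^2/8}\,dt.$$

This is below the required accuracy for a large constant $M$. The band $S_{w,M\theta}$ has mass $\Theta(\theta)$, and there are $O(1)$ quantities to estimate. So $O(\log(1/\delta'))$ labels from this band suffice, with failure probability $\delta'$.

There are $s=O(\log(1/\epsilon))$ rounds. Taking $\delta'=\delta/(2s)$ and adding the cost of Lemma 1 proves the theorem. ∎

## 4 Few Labels Do Not Suffice Above the Thresholds

The extremal example takes two nearby halfspaces and labels each point according to the one whose boundary is nearer.

**Theorem 3.** *Fix $\eta>\eta_c$. Any proper learner that achieves excess error $\epsilon$ with probability $2/3$ under $\eta$-band noise needs $\Omega(1/\epsilon^2)$ labels as $\epsilon\to0$. If $\eta\ge1/4$, the same holds for every learner. These bounds hold even if the target is a best halfspace and the learner may query arbitrary points.*

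*Proof.* Let $w_0,w_1$ be unit vectors at angle $\alpha\le\pi/2$, with disagreement region $W$. The nearer-boundary rule is

$$f=h_{w_0}+h_{w_1}-h_{w_0+w_1}.$$

*Both halfspaces have small band noise under $f$.* The mistakes of $w_0$ in $S_{w_0,b}$ are the points of $W$ with $|w_1\cdot x|<|w_0\cdot x|\le b$. By symmetry, they form half of $W\cap S_{w_0,b}\cap S_{w_1,b}$. For $b\le\sqrt\alpha$, Lemma 4(a) gives

$$\mathrm{err}(w_0\mid b)\le\eta_ce^{\alpha/2}/\cos(\alpha/2).$$

For $b>\sqrt\alpha$, we have $\mathrm{err}(w_0\mid b)\le\Pr[W]/\Pr[S_{w_0,b}]=O(\sqrt\alpha)$. So both $w_0$ and $w_1$ satisfy (1) with bound $\eta_c+o(1)$ as $\alpha\to0$.

*Both are best halfspaces under $f$.* Let $w$ make angles $\alpha_0,\alpha_1,\bar\alpha$ with $w_0,w_1,w_0+w_1$. Its error is $(\alpha_0+\alpha_1-\bar\alpha)/\pi$, while $w_0$ and $w_1$ have error $\alpha/(2\pi)$. We show that $\alpha_0+\alpha_1-\bar\alpha\ge\alpha/2$.

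If $\alpha_0+\alpha_1>\pi$, this follows from $\bar\alpha\le\min(\alpha_0,\alpha_1)+\alpha/2$ and $\max(\alpha_0,\alpha_1)\ge\alpha$. Otherwise, since $|\alpha_0-\alpha_1|\le\alpha$,

$$\cos\bar\alpha=\cos\frac{\alpha_0+\alpha_1}2\cdot\frac{\cos((\alpha_0-\alpha_1)/2)}{\cos(\alpha/2)}\ge\cos\frac{\alpha_0+\alpha_1}2.$$

Hence $\alpha_0+\alpha_1-\bar\alpha\ge(\alpha_0+\alpha_1)/2\ge\alpha/2$.

*Breaking the tie.* Let $\gamma\in(0,1]$ and $\kappa\in(0,1/4]$. For $i\in\{0,1\}$, the distribution $D_i$ labels $x$ as follows:

- with probability $1-\gamma$, by $f$;
- with probability $\gamma(1-2\kappa)$, by a uniformly random one of $w_0,w_1$;
- with probability $2\gamma\kappa$, by $w_i$.

The region $W$ fills at most half of any band around $w_i$. So $D_i$ satisfies (1) with target $w_i$ and bound $(1-\gamma)(\eta_c+o(1))+\gamma/4$. For the first claim, fix $\alpha$ and $\gamma$ small enough that this is at most $\eta$. For the second, take $\gamma=1$.

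Under the first labeling rule, $w_i$ is a best halfspace. Under the second, it is a best classifier. Thus every permitted output $h$ has excess error at least $2\gamma\kappa\Pr[h\ne h_{w_i}]$ on $D_i$. Its two excess errors sum to at least $2\gamma\kappa\alpha/\pi$. With $\kappa=2\pi\epsilon/(\gamma\alpha)$, no output succeeds on both distributions.

The label distributions agree outside $W$. Inside $W$, the probabilities of the label $+1$ differ by $2\gamma\kappa$ and lie in $[\gamma/4,1-\gamma/4]$. Each label therefore contributes at most $32\gamma\kappa^2$ to the Kullback–Leibler divergence between the two transcripts. Success requires total variation distance at least $1/3$. By the chain rule and Pinsker's inequality, this takes $\Omega(1/(\gamma\kappa^2))=\Omega(1/\epsilon^2)$ labels. ∎

## 5 The Exponent 8/3 Cannot Be Improved

The term $\sigma^4$ in Lemma 3(b) arose as a Taylor remainder. We now show that an adversary can realize it.

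**Theorem 4.** *Let $\beta$ be sufficiently small, and let $d$ be sufficiently large in terms of $\beta$. Consider SQ learners for $\eta$-band noise that succeed with probability $2/3$.*

*(a) A proper learner with excess error $c\beta^{4/3}$ needs $2^{c\sqrt d}$ queries or tolerance at most $d^{-c\beta^{-8/3}}$.*

*(b) Any learner with excess error $c\beta$ needs $2^{c\sqrt d}$ queries or tolerance at most $d^{-c\beta^{-2}}$.*

*Both bounds hold when the target is the unique best halfspace.*

**Proof idea.** We start with labels that depend only on $x_1$, chosen so that all halfspaces at angle $\pi/4$ from $e_1$ tie for best. Each has conditional correlation of order $b^3$ in its own band of width $b\le1$. So each satisfies (1) except in bands narrower than about $\beta^{1/3}$.

We repair these narrow bands for one secret halfspace. This requires adding total correlation of only $\beta\cdot\beta^{1/3}$, which can be done with frequencies above $K\approx\beta^{-4/3}$. After a negligible correction, such frequencies are invisible to polynomials of degree $cK^2$ in the secret direction. The full proof is in Appendix C.

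## 6 Conclusions

When noise is bounded only in bands around the target, a halfspace can be learned from few labels up to the noise rate $\eta_c$ and no further. Polynomial time learning continues up to $1/2$, even though the target is no longer identifiable above $\eta_c$. Three points remain open: the label complexity exactly at $\eta_c$, the logarithm in the improper exponent, and whether the exponent of $1/\epsilon$ in Theorem 1 can be made independent of $\eta$.

## A Probability Lemmas

*Proof of Lemma 4.* The pair $(s,t)=(v\cdot x,-v'\cdot x)/\sin\alpha$ has density

$$\frac{\sin\alpha}{2\pi}\exp\Big(-\frac{s^2+t^2+2st\cos\alpha}2\Big).$$

The region $W$ consists of the positive quadrant and its negative. Put $\omega=\cos(\alpha/2)$. On the positive quadrant,

$$\omega^2(s+t)^2\le s^2+t^2+2st\cos\alpha\le(s+t)^2.$$

So the density there lies between $\varphi(0)\sin\alpha\cdot\varphi(s+t)$ and $\varphi(0)\sin\alpha\cdot\varphi(\omega(s+t))$. We also have $2b\varphi(b)\le P\le2b\varphi(0)$.

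Integrating over $[0,\lambda]^2$ and doubling gives

$$4b\varphi(0)\Psi(\lambda)\le\Pr[W\cap S\cap S']\le4b\varphi(0)\Psi(\omega\lambda)/\omega,$$

which proves (a). Integrating over $[0,\infty)\times[0,\lambda]$ gives

$$\Pr[W\cap S']\ge\frac P\lambda\int_0^\lambda\Phi(-t)\,dt\ge(1/2-\lambda)P.\qquad∎$$

**The uniform distribution on the ball.** Let $x'$ be uniform in the unit ball, and let $R\sim\chi_{d+2}$ be independent. The first $d$ coordinates of a uniform unit vector in $\mathbb R^{d+2}$ are uniform in the ball. Hence $x=Rx'$ is standard Gaussian.

A band for $x$ is a mixture of bands for $x'$. So this rescaling turns an instance on the ball into a Gaussian instance with the same $\eta$. A classifier $h$ for $x$ gives the classifier $\mathbb E_Rh(Rx')$ with the same error, and halfspaces are unchanged. This transfers Theorems 1 and 2.

Conversely, given a Gaussian instance, draw $x'$ from its conditional law given $x$. The function $p(b)=\Pr[|w^*\cdot x'|\le b]$ is concave and nondecreasing, with $p(0)=0$. Thus $|p(tb)-p(b)|\le|t-1|\,p(b)$ for all $t>0$. The events $|w^*\cdot x'|\le b$ and $|w^*\cdot x|\le b\sqrt d$ therefore differ on a set of mass at most

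$$p(b)\,\mathbb E|\sqrt d/R-1|=O(d^{-1/2})\,p(b).$$

So (1) holds on the ball with bound $\eta+O(d^{-1/2})$. Queries and classifiers for $x'$ become queries and classifiers for $x$ by conditional expectation, which transfers Theorem 4. The labels in Theorem 3 depend only on the direction of $x$, so the rest of that proof is unchanged.

## B Proof of Lemma 1

Let $t=w\cdot x/\theta$, and let $z$ be the projection of $(x_0,x)$ on $w^\perp$. These are independent, and $t=0$ at the root. For admissible $u$, the variable $t+u\cdot z$ has density at most $\theta$.

**Smoothing.** Let $\kappa$ be the probability density proportional to $(\sin(s/4)/s)^4$. It has a finite first absolute moment, and its Fourier transform is supported in $[-1,1]$. Let $f$ be the convolution of $\mathrm{sign}$ with $K\kappa(K\,\cdot)$. Then

$$|f|\le1,\qquad\int|f-\mathrm{sign}|\le C/K,\qquad|f^{(j)}|\le K^j.$$

The last bound follows from $f'=2K\kappa(K\,\cdot)$ and Fourier inversion.

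The region $|t|>K$ contributes at most $C\theta\int_K^\infty e^{-t^2/8}dt\le C\theta/K$ to the difference of the two correlations. On the remaining region, replacing $\mathrm{sign}$ by $f$ costs at most $C\theta/K$. That region has probability between $c\theta$ and $K\theta$. Let $\mathbb E'$ denote expectation conditioned on it.

Round $t$ to the nearest multiple $\bar t$ of $K^{-3}$. This changes $f(t+u\cdot z)$ by at most $K^{-2}$. It now suffices to show that $\mathbb E'[yf(\bar t+u\cdot z)]$ is determined by $u_V$ and $\|u\|$, up to $O(K^{-2})$.

**Low-degree approximation.** Let $t_1,\dots,t_n$ be the values of $\bar t$, where $n=O(K^4)$. Define

$$m_i(z)=\mathbb E'[y\mathbf 1\{\bar t=t_i\}\mid z],\qquad f_{i,u}(z)=f(t_i+u\cdot z).$$

Norms and inner products of functions are those of Gaussian $L^2$. The $m_i$ do not depend on $x_0$. Since $t$ and $z$ are independent, $\sum_i\|m_i\|\le1$.

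By Gaussian integration by parts, the degree-$j$ Hermite component of $f_{i,u}$ has norm at most $(2K)^j/\sqrt{j!}$. This is at most $2^{-j}$ for $j\ge k:=\lceil44K^2\rceil$.

Estimate the degree-$\le k$ part of each $m_i$ by a polynomial $p_i$, not involving $x_0$, to within $1/(nK^2)$ in norm. There are $d^{O(K^2)}$ coefficients. Each is the mean of a variable with second moment at most $1$. Median of means gives the stated sample bounds, and truncating these variables gives the SQ bounds. We then have $\sum_i\|p_i\|\le2$ and

$$\mathbb E'[yf(\bar t+u\cdot z)]=\sum_i\langle p_i,f_{i,u}\rangle+O(K^{-2}).$$

**The subspace.** Let $M=\sum_i\mathbb E[\nabla p_i\nabla p_i^{\top}]$. Its trace is at most $k\sum_i\|p_i\|^2\le4k$. Let $V$ be spanned by the eigenvectors of eigenvalue at least $\tau=(nK^2)^{-2}$. Then $\dim V\le4k/\tau=\mathrm{poly}(K)$.

Write $u=u_V+\rho e$, where $\rho\ge0$ and $e$ is a unit vector orthogonal to $w$ and $V$. Let $\Pi$ be the orthogonal projection that averages out the coordinate $e\cdot z$. The Gaussian Poincaré inequality gives $\|p_i-\Pi p_i\|^2\le e^{\top}Me\le\tau$. Hence

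$$\Big|\sum_i\langle p_i,f_{i,u}-\Pi f_{i,u}\rangle\Big|\le n\sqrt\tau=K^{-2}.$$

Finally, $\Pi f_{i,u}(z)=\mathbb E_{Z\sim N(0,1)}f(t_i+u_V\cdot z+\rho Z)$ depends on $u$ only through $u_V$ and $\rho$. ∎

## C The Statistical Query Lower Bound

### Useful lemmas

Let $K$ be large, and let $k=\lfloor K^2/40\rfloor$. Define

$$m(t)=\tfrac14(t^3-t)e^{-t^2/2},\qquad g(s)=\frac1{2\pi}\int_K^\infty\frac{\sin(\xi s)}\xi\,d\xi.$$

Both functions are odd, with $|m|\le1/2$ and $|g|\le1/4$. The partial integrals defining $g$ are uniformly bounded, so we may take expectations under the integral sign.

**Lemma 5.** *Among unit vectors $w$, the correlation $\mathbb E[m(x_1)h_w(x)]$ is largest when $w_1=1/\sqrt2$. For such $w$ and all $b>0$,*

$$\mathbb E[m(x_1)h_w(x)\mathbf 1_{S_{w,b}}]\ge c\min(b,1)^4.$$

*Proof.* The measure $\sqrt2\,e^{-x_1^2/2}\,dN(0,I)$ is the Gaussian in which $x_1$ has variance $1/2$. Under it, let $s$ be $w\cdot x$ scaled to unit variance. Then $x_1=ps+\sqrt{1/2-p^2}\,Z$, where $Z$ is an independent standard normal and

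$$p=\frac{w_1}{\sqrt{2(2-w_1^2)}}\in\Big[-\frac1{\sqrt2},\frac1{\sqrt2}\Big].$$

It follows that

$$\mathbb E[x_1^3-x_1\mid s]=p^3s^3+(1/2-3p^2)\,ps.$$

Since $\mathbb E|s|^3=2\,\mathbb E|s|$, the correlation is a positive constant times $p/2-p^3$. This is largest at $p=1/\sqrt6$, that is, at $w_1=1/\sqrt2$. There the linear term vanishes, and integrating $p^3|s|^3$ over the band gives the second claim. ∎

**Lemma 6.** *Let $w$ be a unit vector. For all $b>0$ and all unit vectors $w'$,*

$$\mathbb E[g(w\cdot x)h_w(x)\mathbf 1_{S_{w,b}}]\ge c\min(b,1/K),\qquad\mathbb E[g(w\cdot x)(h_w-h_{w'})(x)]\ge c\,\angle(w,w')/K.$$

*Proof.* We have

$$I(b):=\int_0^bg=\frac b{2\pi}\int_{Kb}^\infty\frac{1-\cos t}{t^2}\,dt\ge c\min(b,1/K).$$

Since $\varphi(s)=\int_s^\infty t\varphi(t)\,dt$, we get $\int_0^bg\varphi=\int_0^\infty I(\min(b,t))\,t\varphi(t)\,dt$. Keeping only $t\ge1$ proves the first claim.

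In particular, labels with conditional mean $g(w\cdot x)$ satisfy (2), with target $w$ and $c/K$ in place of $\beta$. Let $\alpha=\angle(w,w')$. If $0<\alpha<\pi/2$, the conditional mean of $h_w-h_{w'}$ given $s=w\cdot x$ is $2\,\mathrm{sign}(s)\Phi(-|s|\cot\alpha)$. So (2) gives the second claim.

Now let $\alpha\ge\pi/2$. For $Z$ standard normal and $\xi>0$,

$$\mathbb E[\sin(\xi\,w\cdot x)h_{w'}(x)]=e^{-\xi^2\sin^2\alpha/2}\;\mathbb E\sin(\xi|Z|\cos\alpha)\le0,$$

because $|Z|$ has a decreasing density. So $\mathbb E[g(w\cdot x)h_{w'}(x)]\le0$, and the first claim with $b\to\infty$ finishes the proof. ∎

Let $H_j$ denote the orthonormal Hermite polynomials.

**Lemma 7.** *There is a function $Q(t,z)$ such that $|Q(t,z)-g((t+z)/\sqrt2)|\le e^{-K^2/16}$ everywhere, and $\mathbb E_{z\sim N(0,1)}[Q(t,z)H_j(z)]=0$ for all $t$ and all $j\le k$.*

*Proof.* Let $a_j(t)=\mathbb E_z[g((t+z)/\sqrt2)H_j(z)]$. We have

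$$\big|\mathbb E_z[e^{i\xi z/\sqrt2}H_j(z)]\big|=e^{-\xi^2/4}\frac{(\xi/\sqrt2)^j}{\sqrt{j!}}\le2^{j/2}e^{-\xi^2/8}.$$

Integrating over $\xi\ge K$ gives $|a_j(t)|\le2^{j/2}e^{-K^2/8}$.

For a polynomial $p$ of degree at most $k$, hypercontractivity states that $\|p\|_4\le3^{k/2}\|p\|_2$. By Hölder's inequality, $\|p\|_2\le3^k\|p\|_1$. By the Hahn–Banach theorem, there are therefore functions $\chi_j$ with $|\chi_j|\le3^k$ and $\mathbb E[\chi_jH_i]=\mathbf 1\{i=j\}$ for all $i,j\le k$. Put

$$Q(t,z)=g\Big(\frac{t+z}{\sqrt2}\Big)-\sum_{j\le k}a_j(t)\chi_j(z).$$

The sum has absolute value at most $(k+1)(3\sqrt2)^ke^{-K^2/8}\le9^ke^{-K^2/8}\le e^{-K^2/16}$. ∎

### Proof of Theorem 4

**The distributions.** Let $\mu=m$ in part (a), and $\mu=0$ in part (b). The reference distribution $D_0$ has $\mathbb E[y\mid x]=\mu(x_1)$. For a unit vector $v\perp e_1$, put $Q_v(x)=Q(x_1,v\cdot x)$. The distribution $D_v$ has

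$$\mathbb E[y\mid x]=\mu(x_1)+Q_v(x)\in[-1,1],$$

and its target is $w_v=(e_1+v)/\sqrt2$.

**The noise bound.** Let $\bar b=\min(b,1)$, so that $\Pr[S_{w_v,b}]\le\bar b$. In part (a), Lemmas 5–7 give

$$1-2\,\mathrm{err}(w_v\mid b)\ \ge\ c\Big(\bar b^3+\min\Big(1,\frac1{K\bar b}\Big)\Big)-e^{-K^2/16}\ \ge\ c_2K^{-3/4}.$$

For the last step, use the first term if $\bar b\ge K^{-1/4}$ and the second term otherwise. In part (b) the first term is absent, and the bound is $c_2/K$. So (1) holds with $K=(c_2/\beta)^{4/3}$ in part (a), and with $K=c_2/\beta$ in part (b).

The same lemmas show that, under $D_v$,

$$\mathrm{cor}(w_v)-\mathrm{cor}(w)\ge\big(c/K-e^{-K^2/16}\big)\,\angle(w,w_v).$$

Thus $w_v$ is the unique best halfspace.

**One query reveals little.** A random choice gives a set $U$ of $2^{\Omega(\sqrt d)}$ unit vectors in $e_1^\perp$ with $|v\cdot v'|\le d^{-1/4}$ for distinct $v,v'$. By Lemma 7, we can write $Q(t,z)=\sum_{j>k}b_j(t)H_j(z)$. Hence

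$$|\langle Q_v,Q_{v'}\rangle|=\Big|\sum_{j>k}\|b_j\|^2(v\cdot v')^j\Big|\le\gamma:=d^{-k/4}.$$

Let $\tau=\sqrt{2\gamma}$, and let $|q(x)|\le1$. Suppose that $n$ vectors $v\in U$ have $|\langle q,Q_v\rangle|>\tau$. Summing their $Q_v$ with suitable signs and applying Cauchy–Schwarz gives $n^2\tau^2\le n+n^2\gamma$. So $n\le1/\gamma$.

Every query has the form $q_0(x)+yq(x)$ with $|q|\le1$. Its means under $D_v$ and $D_0$ differ by $\langle q,Q_v\rangle$.

**Conclusion.** Consider a learner that makes $N$ queries of tolerance at least $\tau$. Fix its randomness, answer every query according to $D_0$, and let $h$ be its output. For all but $(N+1)/\gamma$ vectors $v\in U$, these answers are valid for $D_v$, and $\mathrm{cor}_{D_v}(h)\le\mathrm{cor}_{D_0}(h)+\tau$.

We also have $\mathrm{cor}_{D_0}(h)\le\mathrm{cor}_{D_0}(w_v)$. In part (a) this is Lemma 5, since $h$ is a halfspace. In part (b) both sides are zero. By Lemmas 6 and 7, $\mathrm{cor}_{D_v}(w_v)\ge\mathrm{cor}_{D_0}(w_v)+c/K$. So for large $d$, the output has excess error at least $c/(4K)$ on all these $D_v$.

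Let the oracle for $D_v$ give the $D_0$ answer whenever it is valid. Averaging over $v\in U$ and the learner's randomness, success probability $2/3$ requires

$$N+1\ge\tfrac23\gamma|U|=2^{\Omega(\sqrt d)}.$$

Since $\tau=d^{-\Omega(K^2)}$, the two choices of $K$ give (a) and (b). ∎
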